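# Engine-Out Glides over Terrain with Point-Mass Dynamics: In Moderate Uniform Wind, a Fixed Buffer Accounts for All Turns

Claude

*Autonomous unpublished manuscript*

## Abstract

Fast planners for engine-out glides treat turns and speed changes as instantaneous and free. We prove that in uniform wind the error of this simplification does not accumulate. The aircraft is a six-state point mass with a parabolic drag polar, a maximal lift-to-drag ratio of at least 5, and a bounded flight envelope with room around the best-glide speed. The wind is horizontal and no faster than that speed.

Every turn-free plan, even one that uses the entire glide performance, can be followed at the planned altitude within a fixed horizontal distance. Conversely, every true flight stays within a fixed distance of a turn-free plan. The distance is independent of the length of the glide, the number of turns and the terrain. For steady wind and density fields with sufficiently small gradients, the same holds with a distance that depends on the integrated gradients.

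In a uniform atmosphere, over terrain of slope at most $\Lambda$, we then compute the altitude that the six-state aircraft needs to reach a landing site. The algorithm treats all points of an $n\times n$ map in $O(n^2\log^3 n)$ operations, with an additive error $O(1+\Lambda)$ independent of $n$. The constants in these results are not evaluated.

## Nomenclature

| Symbol | Meaning |
|---|---|
| $x,\ z,\ h$ | Horizontal position, altitude (positive up), altitude lost |
| $v=(u,w),\ V$ | Air velocity (horizontal and vertical parts), airspeed |
| $\gamma,\ \psi,\ \phi$ | Path angle, heading, bank angle |
| $a,\ P$ | Aerodynamic acceleration, dissipated power $-v\cdot a$ |
| $k,\ E$ | Normalized lift coefficient, maximal lift-to-drag ratio |
| $p=(W,V_0)$ | Local wind and nominal still-air best-glide speed |
| $e(\theta),\ e_3$ | Horizontal unit vector of heading $\theta$, upward unit vector |
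| $\mathcal K,\ M$ | Displacements per unit altitude loss, altitude-loss function |
| $T,\ \Lambda$ | Terrain elevation including clearance, its Lipschitz constant |

## I. Introduction

After an engine failure, the pilot must learn within seconds which landing sites can still be reached. Segal, Bar-Gill and Shimkin [1] approach this question through altitude-loss optimal glides over terrain in constant wind. To obtain a fast algorithm, they replace the equations of motion by a model in which heading and speed change at once and at no cost. They then add an estimated loss for each turn. Variable wind and air density are left for further research.

What does such a computation say about the aircraft itself? A plan at maximal range leaves no performance in reserve, so the losses in successive turns might add up without limit. In the other direction, an aircraft that dives, zooms and banks might reach sites that the planner rejects. We bound both discrepancies, and use the bounds to solve the reachability problem of the unreduced equations up to an additive constant.

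### A. Literature Review

The optimal glide in constant wind without obstacles is derived in [2]. Methods that retain the dynamics search a discretized state space [3] or use Hamilton–Jacobi reachability [4], [5]. Their cost grows rapidly with the number of states.

The closest work to [1] is that of Piccioli [6], who also neglects turns. He computes the reachable region in a general wind field, and the minimal return altitude in still air, in near-linear time by front propagation. These schemes converge to the solution of the turn-free problem as the grid is refined. A recent quasi-linear solver for anisotropic eikonal equations is given in [7]. Such convergence results do not compare the turn-free problem with the equations of motion.

Reduction by time-scale separation has a long history in flight mechanics [8]. FaSTrack [9] links a simple planner to a dynamic vehicle through a numerically computed tracking bound, which is finite when the vehicle has enough authority over the planner. A glider following an optimal plan has no advantage in sustained performance. We prove that the bound is nevertheless finite, and we also prove the converse bound. We know of no earlier two-sided estimate for gliding flight that is uniform in the length of the glide and in the obstacles. Burago's theorem that a periodic metric is within bounded distance of a norm [10] is an obstacle-free analogue in geometry.

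Our proofs use extremal aiming [11] and storage functions [12]. The search graph is a variant of the beamlet graph [13], which was applied to path planning in [14]. Its edges are evaluated by a recursion like that of the fast Radon transform [15], and the choice of scales is in the spirit of [16].

### B. Main Contribution and Paper Outline

Under Assumption 1 below, the contributions are the following.

1. **Equivalence of the two models (Theorem 1).** In a uniform atmosphere, turn-free plans and true flights follow each other within a fixed distance. The result extends to steady three-dimensional fields of density and horizontal wind with small gradients. The distance then depends on the integrated gradients.
2. **An algorithm for the true dynamics (Theorem 2).** In a uniform atmosphere and over terrain of bounded slope, the required starting altitude is computed for a whole map in near-linear time. The additive error does not grow with the map.

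Section II defines the models. Section III proves their equivalence, and Section IV gives the algorithm. Section V obtains numerical constants for a restricted class of plans in the turn model of [1]. Section VI concludes. The Appendix proves the underlying aerodynamic inequality.

## II. Model and Problem Statement

### A. The Aircraft and the Atmosphere

For the polar $C_D=C_{D0}+KC_L^2$, put
$$E=\frac1{2\sqrt{KC_{D0}}},\qquad k=C_L\sqrt{K/C_{D0}}.$$
Let $V_0$ be the airspeed at which lift equals weight when $k=1$. Air density enters only through $V_0$. We use units in which $g=1$. Lift and drag per unit mass are then
$$L=\frac{kV^2}{V_0^2},\qquad D=\frac{(1+k^2)V^2}{2EV_0^2}.$$
The aerodynamic acceleration $a$ is the sum of the drag $-Dv/V$ and a lift vector of length $L$ perpendicular to $v$. The controls are $k$ and the direction of the lift.

A **flight** is a solution, with measurable controls, of
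$$\dot x=u+W,\qquad \dot z=w,\qquad \frac{d}{dt}(v+W)=a-e_3 \tag{1}$$
that respects the envelope
$$0\le k\le k_{\max},\qquad V_0/2\le V\le V_{\max}.$$
Pairs $(v,a)$ in this envelope are called admissible. When $p=(W,V_0)$ is constant, we call the atmosphere **uniform**. In that case (1) is the unreduced model of [1, Appendix A]:
$$\dot V=-D-\sin\gamma,\qquad \dot\gamma=\frac{L\cos\phi-\cos\gamma}{V},\qquad \dot\psi=\frac{L\sin\phi}{V\cos\gamma}. \tag{2}$$

**Assumption 1.**

(a) The wind is horizontal. The field $p(x,z)$ is $C^2$ and satisfies $0<V_-\le V_0\le V_+$ and $|W|\le V_0$.

(b) $E\ge5$, $k_{\max}\ge3/2$ and $V_{\max}\ge2V_+$.

The Cessna 172 of [1] has $E=11.3$, $k_{\max}=1.65$ and $V_0=35$ m/s at sea level.

Throughout, $c$, $C$ and the constants in $O(\cdot)$ are positive and depend only on $E,k_{\max},V_{\max},V_\pm$. They may change from line to line. For example, $c\le P=VD\le C$ on the envelope.

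We measure the nonuniformity of the atmosphere by
$$\beta(z)=\sup_x|\nabla p(x,z)|,\qquad \beta_x(z)=\sup_x|\nabla_xp(x,z)|,\qquad \Gamma=\int\beta\,dz,\qquad \Gamma_x=\int\beta_x\,dz.$$
The integrals extend over the altitudes flown and a layer of thickness $2V_{\max}^2$ above them. If $p$ depends only on altitude, then $\Gamma_x=0$ and $\Gamma$ is the total variation of the profile.

### B. Turn-Free Plans and Terrain

A steady glide is an admissible pair with $a=e_3$. Its sink rate is $\sigma=-w=P$. Let $\mathcal K(p)$ be the convex hull of the vectors $(u+W)/\sigma$ over all steady glides.

A **plan** from $(x_A,z_A)$ is a Lipschitz curve $y:[0,h_f]\to\mathbb R^2$ with
$$y(0)=x_A,\qquad y'(h)\in\mathcal K\big(p(y(h),z_A-h)\big)\quad\text{a.e.}$$
Its altitude at $y(h)$ is $z_A-h$. Primes denote derivatives in $h$. A plan may thus switch freely among steady glides, as often as it likes.

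In a uniform atmosphere, the least loss of a plan over a displacement $\Delta$ is
$$M(\Delta)=\min\{h\ge0:\Delta\in h\mathcal K\}.$$
This is the altitude-loss manifold of [1], computed without the small-angle approximation.

A flight or plan **clears** $T$ if its altitude is never below $T$. A landing site is a point $x_B$ with a required arrival altitude $z_B\ge T(x_B)$. A flight or plan is **successful** if it clears $T$ and ends exactly above a site, at altitude at least $z_B$. As in [1], the final heading is free.

### C. The Free-Space Best Glide

The following lemma selects a **best glide** for each heading. It also shows that unsteady flight can improve on this glide only by the change in a bounded function $S$.

**Lemma 1.** *There are smooth functions $k^*(\theta,p)\in(1/3,3/2)$, $R(\theta,p)>0$ and $S(v,\theta,p)$, periodic in $\theta$, with the following properties. Let $v^*=(u^*,-\sigma^*)$ be the steady glide with heading $\theta$ and lift coefficient $k^*$, and put*
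$$e=e(\theta),\qquad X(\theta,p)=\frac{u^*+W}{\sigma^*},\qquad Q=|v-v^*|^2+|a-e_3|^2.$$

*(a) The coefficient $k^*$ depends only on $e\cdot W/V_0$, and $0.8V_0<|v^*|<\sqrt3\,V_0$.*

*(b) The partial derivative $S_\theta$ vanishes at $v=v^*$, and every admissible $(v,a)$ satisfies*
$$e\cdot(u+W)-RP+\nabla_vS\cdot(a-e_3)\le-cQ. \tag{3}$$

*(c) We have $R=e\cdot X$ and*
$$e\cdot q\le R-c|q-X|^2\qquad\text{for all }q\in\mathcal K(p). \tag{4}$$
*The boundary of $\mathcal K(p)$ is smooth and has positive curvature.*

The proof is in the Appendix. By (c), $R$ is the support function of $\mathcal K$. Hence $0$ is interior to $\mathcal K$, and $\mathcal K(p)$ is Lipschitz in $p$ in the Hausdorff distance. Also, $M$ is smooth away from $0$, with $\nabla M(X)=e/R$. In particular, the direction of a nonzero $\Delta$ is a Lipschitz function of $\nabla M(\Delta)$.

## III. Accounting for Turns and Transients

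**Theorem 1.** *Under Assumption 1 there are constants $\beta_0>0$ and $C$ such that the following holds whenever $\sup\beta\le\beta_0$. Put*
$$d=C(1+\Gamma)\exp(C\Gamma_x).$$

*(a) Let $y$ be a plan from $(x_A,z_A)$. An aircraft that starts there in a best glide, with any heading, has a descending flight whose position $x(h)$ at altitude $z_A-h$ satisfies*
$$|x(h)-y(h)|\le d\qquad(0\le h\le h_f).$$
*This flight is generated by a feedback law that needs no preview of the plan.*

*(b) For every flight from $(x_A,z_A)$, there are a plan $y$ from the same point and a continuous nondecreasing function $h(t)$ onto its domain such that*
$$|x(t)-y(h(t))|\le d,\qquad |z(t)-(z_A-h(t))|\le C.$$

In a uniform atmosphere we may take $V_0$ as the unit of speed. The buffer is then $d=CV_0^2/g$, where $C$ depends only on $E$, $k_{\max}$ and $V_{\max}/V_0$. Some restriction on the gradients is to be expected in (b), since strong shear permits dynamic soaring [17].

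The terrain does not appear in the theorem, so the theorem applies to every terrain. Define
$$T^+(x)=\sup_{|\tilde x-x|\le d}T(\tilde x),\qquad T^-(x)=\inf_{|\tilde x-x|\le d}T(\tilde x)-C.$$
A plan that clears $T^+$ yields a flight that clears $T$. A flight that clears $T$ yields a plan that clears $T^-$.

### A. From a Plan to a Flight

The aircraft will steer its nose toward the point $y(h)$. That point can force a turn only by moving across the line of sight, which by (4) costs it a quadratic amount of progress along that line. The aircraft's loss is also quadratic, up to a total derivative. At a large enough distance, the aircraft's loss is the smaller one.

*Proof of Theorem 1(a).*

**Step 1: the autopilot.** Given a heading command $\theta$ and the local atmosphere $p$, set
$$k=k^*(\theta,p),\qquad \phi=\theta-\psi.$$
Let $V^*,\gamma^*$ be the speed and path angle of $v^*$. Put $\xi(\theta,p)=(V^*,\gamma^*,\theta)$ and $\delta=(V,\gamma,\psi)-\xi$.

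For $|\delta|\le\delta_0$ with $\delta_0$ small, the aircraft is inside its envelope and sinks at a rate at least $c$. We may therefore use $h=z_A-z$ as the independent variable. Then $p'=O(\beta)$, and (1) and (2) give
$$x'=G(\delta,\theta,p):=\frac{V\cos\gamma\;e(\psi)+W}{-V\sin\gamma},\qquad \delta'=A\delta-\xi_\theta\theta'+O(|\delta|^2+\beta). \tag{5}$$
Here $G(0,\theta,p)=X(\theta,p)$ and
$$A=\frac1{\sigma^*}\begin{pmatrix}2\sin\gamma^*/V^*&-\cos\gamma^*&0\\ 2\cos\gamma^*/V^{*2}&\sin\gamma^*/V^*&0\\0&0&-1/V^*\end{pmatrix}.$$
The upper block of $\sigma^*A$ is the classical phugoid matrix. It has trace $3\sin\gamma^*/V^*<0$ and determinant $2/V^{*2}>0$, so $A$ is Hurwitz.

Let $H(\theta,p)$ be the smooth positive definite solution of $A^{\mathsf T}H+HA=-I$, and put $\Psi=\delta^{\mathsf T}H\delta$. Then
$$\Psi'=-|\delta|^2+O\big(|\delta|^3+|\delta|(|\theta'|+\beta)\big).$$
After decreasing $\delta_0$, we obtain
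$$\Psi'\le-\tfrac12|\delta|^2+C(\theta'^2+\beta^2). \tag{6}$$
Choose $\Psi_0>0$ so that $\Psi\le\Psi_0$ implies $|\delta|<\delta_0$, and call such states **near trim**. By (6), we can fix $\nu,\beta_0\in(0,1]$ so small that the aircraft remains near trim whenever $|\theta'|\le\pi\nu$.

**Step 2: the first-order loss is a total derivative.** Define $\lambda(\theta,p)$ by
$$\lambda^{\mathsf T}A=-e(\theta)^{\mathsf T}G_\delta(0,\theta,p).$$
The heading component of $\lambda$ is zero, because $A$ is block diagonal and $e(\theta)\cdot G$ is even in $\psi-\theta$. The other components of $\lambda$, like $V^*$ and $\gamma^*$, depend only on $\omega=e(\theta)\cdot W$ and $V_0$.

Thus $\lambda\cdot\xi_\theta=f(\omega,V_0)\,\omega_\theta$ for a smooth function $f$. This equals $\Phi_\theta$, where $\Phi=\int_0^\omega f(s,V_0)\,ds$. By (5), the bounded function $S_1=\lambda\cdot\delta+\Phi$ satisfies
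$$e(\theta)\cdot\big(x'-X(\theta,p)\big)=-S_1'+O(|\delta|^2+\theta'^2+\beta). \tag{7}$$

**Step 3: the guidance law.** Let $r=y-x$, and let $d_0$ be a large constant. The law alternates between two modes, starting with the first.

- *Hold.* Keep $\theta$ constant until $|r|=2d_0$.
- *Pursue.* Let $\vartheta$ be the bearing of $r$, continued from a value for which $\alpha=\vartheta-\theta$ lies in $[-\pi,\pi]$. Use $\theta'=\nu\alpha$ until $|r|=d_0$.

Since $|r'|\le C$, switches cannot accumulate. During pursuit, $\alpha'=\vartheta'-\nu\alpha$, and $|\vartheta'|\le C/d_0<\pi\nu$ for large $d_0$. Hence $|\alpha|\le\pi$ throughout, and the aircraft remains near trim.

**Step 4: the distance during pursuit.** Put $\eta=\beta+\beta_x|r|$, and suppress the argument $p$. Choose $q\in\mathcal K(p)$ with $|q-y'|\le C\eta$, and let $\varrho=|q-X(\vartheta)|$. By (4),
$$e(\vartheta)\cdot y'\le R(\vartheta)-c\varrho^2+C\eta.$$
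For the aircraft, write
$$e(\vartheta)\cdot x'=e(\vartheta)\cdot X(\theta)+e(\theta)\cdot(x'-X(\theta))+O(|\alpha||\delta|).$$
The first term is smooth in $\theta$ and attains its maximum $R(\vartheta)$ at $\theta=\vartheta$. It is therefore at least $R(\vartheta)-C\alpha^2$. Using (7) for the second term, we get
$$(|r|-S_1)'\le-c\varrho^2+C_1(\alpha^2+|\delta|^2)+C\eta.$$
Adding $4C_1$ times (6) gives
$$(|r|-S_1+4C_1\Psi)'\le-c\varrho^2-C_1|\delta|^2+C_2\alpha^2+C\eta.$$
The constants $C_1,C_2$ do not depend on $d_0$. Moreover,
$$|\vartheta'|\le\frac{|y'-x'|}{|r|}\le\frac{C(\varrho+|\alpha|+|\delta|+\eta)}{|r|}.$$
Consequently $Y=|r|-S_1+4C_1\Psi+C_2\alpha^2/\nu$ satisfies
$$Y'\le-c\varrho^2-C_1|\delta|^2-C_2\alpha^2+\frac{C}{d_0}|\alpha|(\varrho+|\alpha|+|\delta|)+C\eta.$$
Fix $d_0$ so large that the three negative terms absorb the fourth. Then
$$Y'\le C\beta+C\beta_x|r|.$$
The difference $Y-|r|$ is bounded, and each pursuit phase begins at $|r|=2d_0$. Gronwall's inequality gives $|r|\le d$ during that phase. During a hold phase, $|r|\le2d_0$. ∎

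### B. From a Flight to a Plan

We now exchange the roles and let the plan pursue the aircraft. Since a flight may climb, we measure its progress by an energy height.

*Proof of Theorem 1(b).*

**Step 1: the energy height.** Define $\zeta(t)$ and $\tilde v(t)$ by
$$\zeta=z+\tfrac12|\tilde v|^2,\qquad \tilde v=v+W(x,z)-W(x,\zeta).$$
We have $|\tilde v|\le2V_{\max}$. For small $\beta_0$, the right side of the first equation is a contraction in $\zeta$. Thus $\zeta$ is unique and Lipschitz in $t$, and $0\le\zeta-z\le2V_{\max}^2$. Put
$$p=p(x,z),\qquad \tilde p=p(x,\zeta),\qquad \eta_0=\beta(\zeta)+\int_z^\zeta\beta(s)\,ds\le C\beta_0.$$
Then $\tilde v-v$ and $\tilde p-p$ are $O(\eta_0)$. By (1),
$$\dot{\tilde v}=a-e_3+O\big(\beta(\zeta)(1+|\dot\zeta|)\big),\qquad \dot\zeta=w+\tilde v\cdot\dot{\tilde v}.$$
The vertical component of $\tilde v$ is $w$. After decreasing $\beta_0$, it follows that
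$$\dot\zeta=-P+O(\eta_0)\le-c,\qquad \dot{\tilde v}=a-e_3+O(\eta_0),\qquad \dot{\tilde p}=O(\eta_0). \tag{8}$$
A given altitude therefore lies in $[z(t),\zeta(t)]$ for a total time at most $C$. By Fubini's theorem and (8),
$$\int\eta_0\,dt\le C\Gamma,\qquad \int\beta_x(\zeta)\,dt\le C\Gamma_x. \tag{9}$$
Set $h(t)=\max(0,z_A-\zeta(t))$. The initial period with $h=0$ lasts at most $C$, and the aircraft moves at most $C$ during it. This proves the altitude estimate. From now on we consider $h>0$.

**Step 2: the plan.** Let $r=x-y$ have bearing $\theta$. Define $y$ by
$$y(0)=x_A,\qquad y'=\chi(|r|)\,X\big(\theta,p(y,z_A-h)\big).$$
Here $\chi$ is a smooth cutoff with values in $[0,1]$, equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$. The right side is Lipschitz in $y$ and belongs to $\mathcal K$, so $y$ is a plan.

**Step 3: the distance.** Put $\eta=\eta_0+\beta_x(\zeta)|r|$. When $|r|\ge2$, (8) gives
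$$\dot r=u+W-PX(\theta,p)+O(\eta).$$
Since $u+W-PX=(u-u^*)-(P-\sigma^*)X=O(\sqrt Q)$, we have
$$|\dot\theta|\le C(\sqrt Q+\eta)/|r|.$$
Lemma 1(b) gives $S_\theta(\tilde v,\theta,\tilde p)=O(\sqrt Q+\eta_0)$. Both $Q$ and $\eta_0$ are bounded. Hence $Y=|r|+S(\tilde v,\theta,\tilde p)$ satisfies
$$\begin{aligned}\dot Y&=e\cdot(u+W)-RP+\nabla_vS(v,\theta,p)\cdot(a-e_3)+S_\theta(\tilde v,\theta,\tilde p)\,\dot\theta+O(\eta)\\ &\le-cQ+\frac{CQ}{|r|}+C\eta,\end{aligned}$$
where the inequality uses (3).

Thus $\dot Y\le C\eta_0+C\beta_x(\zeta)|r|$ whenever $|r|$ exceeds a sufficiently large constant. The difference $Y-|r|$ is bounded. Gronwall's inequality and (9), applied on each interval where $|r|$ exceeds that constant, give $|r|\le d$. ∎

### C. Passing Exactly over the Landing Site

**Lemma 2.** *In a uniform atmosphere, an aircraft that is near trim and within distance $d$ of $x_B$ can pass exactly over $x_B$. It can do so while descending, with altitude loss and horizontal travel at most $C$.*

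*Proof.* Let $x_0$ and $\theta_0$ be the present position and command. For $|\alpha|\le3\pi$, apply the command
$$\theta(h)=\theta_0+\alpha\min(1,\nu h/3).$$
The aircraft remains near trim. By (6), $\delta$ decays exponentially once the command is constant. The resulting position $x_\alpha(h)$ is therefore continuous in $(\alpha,h)$ and satisfies
$$|x_\alpha(h)-x_0-hX(\theta_0+\alpha)|\le C_3\qquad(h\ge0).$$
By first holding the command over a bounded altitude loss, we may assume that $C_3<|x_0-x_B|\le C$. Choose $\alpha_0\in[-\pi,\pi]$ so that $e_0=e(\theta_0+\alpha_0)$ points from $x_B$ to $x_0$.

Consider the map $x_\alpha(h)-x_B$ on the rectangle $|\alpha-\alpha_0|\le2\pi$, $0\le h\le h_1$. On the three sides other than $h=h_1$, its inner product with $e_0$ is positive. Its argument changes by less than $\pi$ along these sides together.

For a large constant $h_1$, its direction on the fourth side is within $\pi/4$ of that of $X(\theta_0+\alpha)$, which winds twice around $0$. Its argument changes there by more than $3\pi$. The boundary of the rectangle thus has nonzero winding number, and the map has a zero. ∎

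**Corollary 1.** *Suppose that Assumption 1 holds, the atmosphere is uniform, and $T$ is $\Lambda$-Lipschitz.*

*(a) If a plan from $(x_A,z_A)$ is successful, then there is a successful flight from every best glide above $x_A$ at altitude at least $z_A+C(1+\Lambda)$.*

*(b) If a flight from $(x_A,z_A)$ is successful, then there is a successful plan from $(x_A,z_A+C(1+\Lambda))$.*

*In both cases the new ground track stays within distance $C$ of the given one.*

*Proof.* For (a), apply Theorem 1(a) and then Lemma 2. For (b), apply Theorem 1(b) and append a straight segment to the site. In a uniform atmosphere, flights and plans can be translated vertically. A horizontal displacement of $C$ changes $T$ by at most $C\Lambda$. Raising the new trajectory by $C(1+\Lambda)$ or more therefore makes it successful. ∎

## IV. The Reachability Algorithm

In this section the atmosphere is uniform and $T$ is $\Lambda$-Lipschitz. The input consists of the values of $T$ at the integer points of $\Omega=[0,n]^2$, $n\ge2$, and a nonempty set of sites among those points. We choose units so that the grid spacing is 1, so the constants depend on the physical spacing. An arithmetic operation or an evaluation of $M$ counts as one operation.

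**Theorem 2.** *Under these conditions and Assumption 1, one can compute in $O(n^2\log^3n)$ operations an altitude $\widehat Z(x)$ for every grid point $x$, with the following properties.*

*(a) From every best glide above $x$ at altitude at least $\widehat Z(x)$, there is a successful flight. It stays within distance $C$ of $\Omega$.*

*(b) No flight that stays over $\Omega$ and starts above $x$ at an altitude below $\widehat Z(x)-C(1+\Lambda)$ is successful, whatever its initial velocity.*

We search a graph that has edges at every scale. Lemma 4 will bound the cost of rounding a route to this graph by the total turning of the route. Lemma 3 will recover that cost by cutting corners.

### A. The Search Graph

Enlarge $\Omega$ to a square $\Omega'$ by a constant integer margin, to be fixed below. Let $j_*=\lceil\log_2\operatorname{diam}\Omega'\rceil$. For $0\le j\le j_*$, make the following definitions.

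- A *level-$j$ line* is a line on which one coordinate is a fixed multiple of $2^j$.
- A *level-$j$ node* is a point of $\Omega'\cap j_*^{-1}\mathbb Z^2$ on such a line.
- A *level-$j$ edge* is an ordered pair of level-$j$ nodes at distance at most $200\cdot2^j$.

A node of one level is a node of every lower level, and grid points are level-0 nodes. Level $j$ has $O(n^2j_*2^{-j})$ nodes, each with $O(j_*2^j)$ neighbors. The graph thus has $O(n^2\log n)$ nodes and $O(n^2\log^3n)$ edges.

The starting altitude that a plan needs to traverse a segment is
$$B(x_1,x_2)=\max_{0\le t\le1}\big[T(x_1+t(x_2-x_1))+tM(x_2-x_1)\big].$$

**Algorithm 1.**

1. For each level-0 edge, let $\widehat B(x_1,x_2)$ be the terrain sample nearest to $x_1$.
2. For $j=1,\dots,j_*$, cut each level-$j$ edge $(x_1,x_2)$ where it crosses level-$(j-1)$ lines. Round the cut points along those lines to the nearest nodes. Each of the $O(1)$ pieces becomes a level-$(j-1)$ edge. Set
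$$\widehat B(x_1,x_2)=\max_{\text{pieces}}\big[M(\text{start of piece}-x_1)+\widehat B(\text{rounded piece})\big].$$
3. Set $Z=z_B$ at the sites and $Z=\infty$ elsewhere. Run Dijkstra's algorithm backward from the sites, with the update
$$Z(x_1)\leftarrow\min\Big\{Z(x_1),\ \max\big[\widehat B(x_1,x_2),\ M(x_2-x_1)+Z(x_2)\big]\Big\}.$$
4. Return $\widehat Z=Z+C_4(1+\Lambda)$, with $C_4$ a sufficiently large constant, and the routes found.

### B. Cutting Corners

For a polygon $\bar y(s)$, $0\le s\le s_f$, parametrized by arc length, let $J(s)$ be its loss up to $s$, measured by $M$. Let $\Theta(I)$ be the sum of its absolute turning angles in a parameter interval $I$.

**Lemma 3.** *For every $\kappa>0$ there is a constant $C_\kappa$ with the following property. Every plan $y$ admits a polygon $\bar y$ with the same endpoints such that, for each $s$, some $h$ satisfies*
$$|\bar y(s)-y(h)|\le C_\kappa,\qquad J(s)+\kappa\,\Theta([0,s])\le h+C_\kappa.$$
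*For $s=s_f$ one may take $h=h_f$.*

*Proof.* Sample the plan at $0=h_0<h_1<\dots<h_{i_f}=h_f$, with steps at most 1, and put $y_i=y(h_i)$. Then $M(y_{i+1}-y_i)\le h_{i+1}-h_i$. Minimize $\sum M(\bar y_{i+1}-\bar y_i)$ subject to $|\bar y_i-y_i|\le\rho$, with both endpoints fixed.

The optimality conditions of this convex problem give subgradients $g_i\in\partial M(\bar y_{i+1}-\bar y_i)$ such that $g_i-g_{i-1}$ lies in the normal cone of the $i$th disc at $\bar y_i$. Hence
$$(g_i-g_{i-1})\cdot(\bar y_i-y_i)=\rho\,|g_i-g_{i-1}|.$$
We have $g_i\cdot\Delta\le M(\Delta)$ for all $\Delta$, with equality at $\Delta=\bar y_{i+1}-\bar y_i$. Summation by parts gives, for every $m$,
$$\sum_{i<m}M(\bar y_{i+1}-\bar y_i)\le h_m+C\rho-\rho\sum_{0<i<m}|g_i-g_{i-1}|. \tag{10}$$
The direction of a nonzero leg is a Lipschitz function of its $g_i$. The total turning between the first $m$ legs is therefore at most $C$ times the last sum in (10).

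Take $\rho=C\kappa$. For a point on a leg ending at $\bar y_m$, apply (10) and take $h=h_m$. At a vertex use the outgoing leg, and at the final point use $m=i_f$. ∎

### C. From a Polygon to a Graph Path

**Lemma 4.** *There is a constant $C_0$, independent of $\Omega'$, with the following property. Every polygon $\bar y$ in $\Omega'$ between grid points admits a graph path with the same endpoints. Each point of this path is within $C_0$ of some $\bar y(s)$ and is reached with loss at most*
$$J(s)+C_0\Theta([0,s])+C_0.$$
*At the final point one may take $s=s_f$.*

*Proof.*

**Step 1: the local scale.** Add a unit mass to $\Theta$ at each endpoint. This changes only the final constant. Define
$$\ell(s)=\min\{\ell\ge1:\ \ell\,\Theta([s-\ell,s+\ell])\ge1\}.$$
This function is 1-Lipschitz. Call $[s-\ell(s),s+\ell(s)]$ the window of $s$. Its mass is at least $1/\ell(s)$. If $\ell(s)>1$, the window lies in $[0,s_f]$ and the turning in its interior is at most $1/\ell(s)$. In particular, $\ell(s)\le\operatorname{diam}\Omega'$.

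**Step 2: the nodes.** Start with $s_0=0$ and the level-0 node $\hat y_0=\bar y(0)$. Write $\ell_i=\ell(s_i)$.

- If $\ell_i<32$, set $s_{i+1}=\min(s_i+1,s_f)$. Let $\hat y_{i+1}$ be the grid point nearest to $\bar y(s_{i+1})$, and assign it level 0.
- If $\ell_i\ge32$, call the step *long*, and choose $j$ with $\ell_i/32<2^j\le\ell_i/16$. On $[s_i+\ell_i/8,\ s_i+\ell_i/4]$ the polygon turns by at most $1/32$, so one coordinate changes by more than $\ell_i/16$. The polygon therefore meets a level-$j$ line at some $s_{i+1}$ in this interval. Let $\hat y_{i+1}$ be the nearest node on that line, and assign it level $j$.

We have $s_{i+1}-s_i\le\ell_i$, and hence $\ell_{i+1}\le2\ell_i$. Except at the last step, $s_{i+1}-s_i\ge\ell_i/32$. The levels of $\hat y_i$ and $\hat y_{i+1}$ both satisfy $2^j>\ell_i/64$, while their distance is at most $3\ell_i$. They are thus joined by an edge.

**Step 3: the rounding loss.** Put $\Delta_i=\bar y(s_{i+1})-\bar y(s_i)$ and $\epsilon_i=\hat y_i-\bar y(s_i)$, so that $|\epsilon_i|\le1$. Let $g_i=\nabla M(\Delta_i)$ for a long step, and $g_i=0$ otherwise. Then
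$$M(\hat y_{i+1}-\hat y_i)\le M(\Delta_i)+g_i\cdot(\epsilon_{i+1}-\epsilon_i)+\frac C{\ell_i},\qquad |g_i-g_{i-1}|\le\frac C{\ell_i}.$$
For a long step, the first inequality follows from $|\Delta_i|\ge\ell_i/9$ and $|\nabla^2M(\Delta)|\le C/|\Delta|$. For two consecutive long steps, the second follows because both lie inside the window of $s_{i-1}$. In the remaining cases $\ell_i<64$, and the inequalities are immediate.

Summation by parts bounds the loss up to $\hat y_m$ by
$$J(s_m)+C+C\sum_{i<m}\frac1{\ell_i}. \tag{11}$$

**Step 4: summing over scales.** Fix $s$ and $\ell\ge1$. By the spacing of the $s_i$, only $O(1)$ indices satisfy both $\ell\le\ell_i<2\ell$ and $|s_i-s|\le2\ell_i$. Summing over dyadic ranges gives
$$\sum_{i:\ \ell_i\ge\ell,\ |s_i-s|\le2\ell_i}\frac1{\ell_i}\le\frac C\ell. \tag{12}$$
By (12), the indices whose windows contain $s_m$ contribute at most $C$ to the sum in (11). The other windows with $i<m$ lie to the left of $s_m$. Go through these in order of increasing length, and select each one that is disjoint from those already selected.

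Each of these windows meets a selected window that is no longer than itself. By (12), their total contribution is at most
$$C\sum_{i\text{ selected}}\frac1{\ell_i}\le C\,\Theta([0,s_m]).$$
This proves the claim at the nodes.

**Step 5: points inside an edge.** An edge that is not long has bounded length, so we may use $s=s_i$. On a long step, the unit tangents of the polygon differ by at most $1/\ell_i$. The point $\hat y$ at fraction $t$ of the edge is therefore within $C$ of $\bar y(s)$, where $s=s_i+t(s_{i+1}-s_i)$. It follows that $M(\hat y-\hat y_i)\le J(s)-J(s_i)+C$. ∎

### D. Correctness and Running Time

*Proof of Theorem 2.* At level 0, $|\widehat B-B|\le C(1+\Lambda)$. Without rounding, the formula in step 2 of the algorithm holds exactly for $B$. Since $B$ is $C(1+\Lambda)$-Lipschitz in the endpoints, each level adds an error of at most $C(1+\Lambda)/j_*$. Thus $|\widehat B-B|\le C(1+\Lambda)$ on every edge.

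The least starting altitude that makes a graph path a successful plan is a maximum of terms. Each edge contributes its value of $B$ plus the loss before that edge. The site contributes $z_B$ plus the total loss. Replacing $B$ by $\widehat B$ changes this maximum by at most $C(1+\Lambda)$, regardless of the number of edges.

The candidate value in step 3 is nondecreasing in $Z(x_2)$ and is at least $Z(x_2)$. Under these two conditions Dijkstra's algorithm finds the minimum over all paths [18]. Hence $Z(x)$ is within $C(1+\Lambda)$ of the least starting altitude of a successful graph path. Part (a) now follows from Corollary 1(a), once $C_4$ is large enough.

For (b), take a successful flight over $\Omega$ from $(x,z_A)$. Corollary 1(b) gives a successful plan $y$ from altitude $z_A+C(1+\Lambda)$. Apply Lemma 3 with $\kappa=C_0$. The resulting polygon is within a constant distance of $\Omega$, and we fix the margin of $\Omega'$ to exceed this distance.

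Now apply Lemma 4. The turning terms of the two lemmas cancel. Each point of the graph path is within $C$ of some $y(h)$ and is reached with loss at most $h+C$, with $h=h_f$ at the site. The path is therefore successful from altitude $z_A+C(1+\Lambda)$. This gives $\widehat Z(x)\le z_A+C(1+\Lambda)$, which is (b).

Steps 1 and 2 take $O(1)$ operations per edge. With a Fibonacci heap [19], step 3 takes amortized time $O(1)$ per edge and $O(\log n)$ per node. The total is $O(n^2\log^3n)$. ∎

## V. A Cessna 172 Scenario

The constants above come from compactness. To show the size of the effect, we work out a special case in the quasi-steady turn model of [1], in physical units and a uniform atmosphere. In that model speed and bank are controls, and the lateral acceleration is $a_\perp=g\tan\phi$. The stall limit is $V\ge V_{stall}/\sqrt{\cos\phi}$, and the sink rate is
$$K_{SR}\,\frac{V^4+(1+a_\perp^2/g^2)V_0^4}{V},$$
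where $K_{SR}$ is a constant.

**Proposition 1.** *In this model, suppose that $V_{stall}\le0.8V_0$. Let a turn-free plan, extended straight beyond its ends, be flown at airspeed $V_0$. Suppose its headings range over at most $60^\circ$ in every time interval of length $8V_0/g$. Then there is an admissible trajectory that stays within horizontal distance $0.6V_0^2/g$ of the plan and never sinks faster than it.*

*Proof.* Put $\tau=4V_0/g$. Convolve the ground track with the kernel $\kappa(t)=\tau^{-1}\cos^2(\pi t/2\tau)$, $|t|\le\tau$. The new air velocity is the average of the planned air velocities. Its magnitude is $\lambda V_0$, with $\sqrt3/2\le\lambda\le1$, and the variance of the averaged velocities is $V_0^2(1-\lambda^2)$.

We have $\int\dot\kappa=0$ and $\int\dot\kappa^2/\kappa=\pi^2/\tau^2$. As in the Cramér–Rao bound, the Cauchy–Schwarz inequality gives
$$a_\perp^2/g^2\le\frac{\pi^2}{16}(1-\lambda^2).$$
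Thus $|\tan\phi|\le\pi/8$, and the stall limit holds because $0.8(1+\pi^2/64)^{1/4}<\sqrt3/2$.

The sink rate is at most the planned rate $2K_{SR}V_0^3$ provided that
$$\frac{\pi^2}{16}(1-\lambda^2)\le2\lambda-1-\lambda^4=(1-\lambda^2)\Big(\lambda^2-\frac{1-\lambda}{1+\lambda}\Big).$$
This holds because the last factor exceeds $0.67$, whereas $\pi^2/16<0.62$.

In each window the planned velocities lie in a disc of radius $V_0/2$. Since $\kappa$ is even, the deviation is at most
$$\frac{V_0}2\int|t|\kappa(t)\,dt=\Big(1-\frac4{\pi^2}\Big)\frac{V_0^2}g<0.6\,\frac{V_0^2}g.\qquad∎$$

For the Cessna 172, $V_0^2/g=125$ m. Consider a still-air route with any number of $60^\circ$ turns, spaced more than 1 km apart. The estimate of [1, Section IV] charges about 16 m of altitude for each turn. By Proposition 1, the route can be followed within 75 m at no extra loss.

## VI. Conclusion

Under Assumption 1, and in a uniform atmosphere, neglecting turns and transients changes gliding reachability by only a fixed buffer. Weak gradients of wind and density enlarge the buffer by an amount controlled by their integrals. In a uniform atmosphere and over terrain of bounded slope, the altitude required by the six-state aircraft can be computed to within an additive constant, in time nearly linear in the map size.

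Operational use would require numerical values for the buffer and for the gradient threshold $\beta_0$. It would also require an implementation of Algorithm 1, whose constants we have not optimized. Vertical winds, unsteady winds and rigid-body dynamics are outside our model.

## Appendix: Proof of Lemma 1

Dividing all velocities by $V_0$ reduces the claim to the case $V_0=1$. Under this scaling $a$ is unchanged, and $S$ is recovered by multiplying by $V_0^2$. Thus $V\ge1/2$ and $|W|\le1$.

**Step 1: steady glides.** Put $\varepsilon=1/(2E)\le0.1$ and $\Sigma=k^2+\varepsilon^2(1+k^2)^2$. The airspeed, horizontal airspeed and sink rate of a steady glide are
$$V=\Sigma^{-1/4},\qquad U=k\Sigma^{-3/4},\qquad \sigma=\varepsilon(1+k^2)\Sigma^{-3/4}.$$
Differentiation gives
$$U_k=-\tfrac12\Sigma^{-7/4}\big[k^2-2\varepsilon^2(1+k^2)(1-2k^2)\big],$$
$$\sigma_k=-\tfrac12\varepsilon k\,\Sigma^{-7/4}\big[3-k^2+2\varepsilon^2(1+k^2)^2\big].$$
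For $k\in[1/3,3/2]$, the derivatives $V_k,U_k,\sigma_k$ are negative, and $0.8<V<\sqrt3$. Define
$$R=\frac{U_k}{\sigma_k}>0,\qquad \omega=R\sigma-U=\frac{2(k^2-1)\Sigma^{1/4}}{k\,[3-k^2+2\varepsilon^2(1+k^2)^2]}.$$
Since $\Sigma\ge k^2$, we have $\omega(1/3)<-1.05$ and $\omega(3/2)>2$.

**Step 2: a lower bound on the dissipated power.** For an admissible pair put $N=|a|$. From $D=\varepsilon(V^2+L^2/V^2)$ and $L^2=N^2-D^2$ we obtain
$$P=P(V,N)=V\sqrt{(1+E^2)V^4+N^2}-EV^3.$$
Fix $k\in[1/3,3/2]$ and a heading $\theta$, and mark the corresponding steady glide by a star. Steady glides satisfy $\sigma=P(V,1)$, so
$$\mu:=P_V(V^*,1)=\frac{\sigma_k}{V_k}>0,\qquad m:=P_N(V^*,1)=\frac{V^*}{D^*+EV^{*2}}\in\Big(0,\frac{1.25}E\Big).$$
We have $P_{NN}>0$. For $V\ge1/2$, the minimum of $P-mN$ over $N$ is attained at a smooth function $N(V)$ with $N(V^*)=1$. Its value is
$$F(V)=\sqrt{1+E^2}\;V^2\sqrt{V^2-m^2}-EV^3.$$
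With $t=\sqrt{1-m^2/V^2}$, differentiation gives
$$\frac{F_{VV}}{V\sqrt{1+E^2}}=6\Big(1-\frac E{\sqrt{1+E^2}}\Big)-(1-t)^2\,\frac{1+2t-2t^2}{t^3}.$$
The first term is at least $3/(1+E^2)>2/E^2$. Since $m/V\le2.5/E\le1/2$, we have $t\ge\sqrt3/2$. Therefore
$$(1-t)^2=\frac{(m/V)^4}{(1+t)^2}<\frac{0.45}{E^2},\qquad \frac{1+2t-2t^2}{t^3}<1.9.$$
Hence $F_{VV}\ge c$. Also $F(V^*)=\sigma^*-m$ and $F_V(V^*)=\mu$. On the compact envelope, $P-mN\ge F(V)+c(N-N(V))^2$. It follows that
$$P\ge\sigma^*+\mu(V-V^*)+m(N-1)+c\big[(V-V^*)^2+(N-1)^2\big].$$
Now use the identities
$$2(V^*V-v^*\cdot v)=|v-v^*|^2-(V-V^*)^2,\qquad 2(N-a\cdot e_3)=|a-e_3|^2-(N-1)^2.$$
Their left sides are nonnegative, and $\mu,m\ge c$. We obtain
$$P\ge\sigma^*+\mu\Big(\frac{v^*\cdot v}{V^*}-V^*\Big)+m(a\cdot e_3-1)+cQ. \tag{13}$$

**Step 3: the storage function.** Put $b=\mu U^*/V^*$. The identity $VV_k=UU_k+\sigma\sigma_k$ gives $1/b=R+\sigma^*/U^*$. Define
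$$S_0(v)=\frac{\sigma^*}{2U^*}|v|^2+\frac mb\,w.$$
Divide (13) by $b$ and use $v\cdot(a-e_3)=-P-w$. The result is
$$e\cdot u+\omega-RP+\nabla S_0\cdot(a-e_3)\le-cQ. \tag{14}$$

Apply (14) to the steady glide with the same heading and a nearby lift coefficient $\tilde k$. This gives
$$U(\tilde k)+\omega-R\sigma(\tilde k)\le-c(\tilde k-k)^2,$$
with equality at $\tilde k=k$. Hence $R_k\sigma_k=U_{kk}-R\sigma_{kk}<0$ on $(1/3,3/2)$, and so $\omega_k=R_k\sigma>0$. The equation $\omega(k^*)=e\cdot W$ therefore defines $k^*$ smoothly. This proves (a).

Regard $S_0$ as a function of $(v,\omega)$. It depends on $v$ only through $|v|$ and $w$. The value of $\partial_\omega S_0$ at $v^*$ is thus a smooth function $f(\omega)$ of $\omega$ alone. Set
$$S=S_0-\int_0^\omega f(s)\,ds,\qquad \omega=e(\theta)\cdot W.$$
Then $S_\theta$ vanishes at $v^*$, and (14) becomes (3). This proves (b).

**Step 4: the set $\mathcal K$.** The definition of $\omega$ gives $e\cdot X=R$. For a steady glide, divide (3) by $\sigma$. Since $q=(u+W)/\sigma$ satisfies $|q-X|\le C|v-v^*|$, we obtain (4) for this $q$. The set of points that satisfy (4) is convex, so it contains $\mathcal K$.

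Thus $R$ is the support function of $\mathcal K$. As a function of $\omega$, it satisfies $R_\omega=1/\sigma^*$ and $R_{\omega\omega}>0$. The radius of curvature of $\partial\mathcal K$ is therefore
$$R+R_{\theta\theta}=\frac{U^*}{\sigma^*}+R_{\omega\omega}\,\omega_\theta^2,$$
which is smooth and positive. This proves (c). ∎
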